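# On the Limiting Error of Spectral Learning from a Fixed Fraction of Noisy Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the limiting error of matrix completion with the square loss and an arbitrary orthogonally invariant norm as the penalty. The two dimensions grow at comparable rates, and each entry is observed with a fixed probability under Gaussian noise. The target has uniformly random singular vectors, any rank, and spectral norm at most a constant times that of the noise. The normalized regularization parameter stays bounded away from zero and infinity. We prove that the errors of every solution on the unobserved entries have an asymptotically Gaussian empirical distribution, whose variance is given by two scalar equations for a matrix denoiser. The norm need not be smooth or strictly convex. In this model it follows that, for proportional rank and well conditioned targets, the trace norm has a sharp threshold for stable completion, equal to the known threshold for Gaussian measurements. We also find the worst overfitting of pure noise over all such norms, with its leading constant, for square matrices and a small sampling probability. The limit theorem covers bounded test losses. It does not cover the untruncated squared test error or exact interpolation.

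**Keywords:** collaborative filtering, exact asymptotics, matrix completion, orthogonally invariant norms, phase transitions, regularization

## 1. Introduction

We consider the estimation of a $d\times n$ matrix $W^*$ from noisy observations $y_\alpha$ of its entries at the positions $\alpha$ of a random set $S$. The estimator is any solution $\hat W$ of

$$\min\Big\{\frac12\sum_{\alpha\in S}(W_\alpha-y_\alpha)^2+\gamma\sqrt d\,\|W\| : W\in M_{d,n}\Big\},\tag{1}$$

where $\|\cdot\|$ is an *orthogonally invariant norm* (OI-norm). With the trace norm, this is a standard method of collaborative filtering (Srebro et al., 2005).

Argyriou et al. (2010) studied such problems in order to understand the choice of the penalty. Their representer theorem says that $\hat W$ shares its singular vectors with a dual matrix built from the data, and that its singular values lie in a peak set of the norm. It does not identify the dual matrix or say how well $\hat W$ predicts, so it cannot rank two penalties.

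The purpose of this paper is to supply this information when a fixed fraction $p$ of the entries is observed under Gaussian noise of variance $\nu^2$, and the target has random singular vectors and a spectrum on the scale of the noise. We compare (1) with the *denoising* problem in which all of $W^*+\tau G$ is observed, for a Gaussian matrix $G$, and the penalty has weight $\lambda$. The denoiser acts on singular values only. If $R$ is its risk and $\kappa$ its number of degrees of freedom, both per entry, we choose $\tau$ and $\lambda$ so that

$$\lambda(p-\kappa)=\gamma(1-\kappa),\qquad p\tau^2=\nu^2+(1-p)\rho,\qquad\text{where }\ \rho=\frac{R-\kappa^2\tau^2}{(1-\kappa)^2}.\tag{2}$$

We show that the errors of $\hat W$ on the unobserved entries are asymptotically distributed as $\mathcal N(0,\rho)$. We also obtain the spectrum of the dual matrix and the training error.

Formulas of this kind are known for Gaussian or rotation invariant measurements, and are usually extended to other measurements through a central limit theorem. In (1) a measurement reads a single entry, so that route is closed. The averaging must come from the penalty, and our proof rests on three observations.

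1. The Hessian of a smooth spectral penalty varies slowly. Together with sign symmetry, this makes all entries respond to a new observation in the same way.
2. The description of peak sets allows an arbitrary OI-norm to be replaced by a smooth penalty with nearly the same dual solution.
3. The prediction at an unobserved entry is located where the dual variable would change sign if that entry were observed. Hence the dual solution controls the predictions even without strict convexity.

Section 2 fixes the model and states the main theorem. Section 3 treats smooth penalties. Section 4 passes to all OI-norms, derives two consequences and discusses related work. Auxiliary results are in the appendix.

## 2. Background

We begin with the notation and the probabilistic model.

### 2.1 Notation

We let $M_{d,n}$ be the space of real $d\times n$ matrices, with $n\le d$, and set $N=dn$. The letters $\alpha,\beta$ denote positions, $E_\alpha$ is the matrix unit at $\alpha$, and $\circ$ is the entrywise product. The vector $\sigma(W)\in\mathbb R^n$ lists the singular values in nonincreasing order. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the trace, Frobenius and spectral norms, and $|W|_N=\|W\|_2/\sqrt N$. On vectors, $\|\cdot\|_2$ is the Euclidean norm. A *Gaussian matrix* has independent $\mathcal N(0,1)$ entries.

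An OI-norm has the form $\|W\|=f(\sigma(W))$ for a symmetric gauge function $f$, and its dual is $\|W\|_D=f_D(\sigma(W))$. We normalize by $f(1,\dots,1)=n$, which gives

$$\|W\|_1\le\|W\|\le n\|W\|_\infty,\qquad f_D(v)\le\max_j|v_j|.\tag{3}$$

We use three classical facts (Bhatia, 1997; Lewis, 1995).

- Mirsky's inequality states that $\|\sigma(X)-\sigma(Y)\|_2\le\|X-Y\|_2$.
- Ky Fan's dominance theorem states that, on nonnegative nonincreasing vectors, a symmetric gauge function is monotone in the partial sums.
- If $F$ is convex and invariant under permutations and sign changes, then $F\circ\sigma$ is convex. Its proximal map keeps the singular vectors and applies the proximal map of $F$ to the singular values.

Limits are taken as $n\to\infty$, and "with high probability" means with probability tending to one. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

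### 2.2 Completion and Denoising

We fix $p\in(0,1)$ and $\nu>0$ and make the following assumptions throughout.

- **(A1)** We have $n\le d\le Cn$, and $\gamma$ stays in a compact subset of $(0,\infty)$.
- **(A2)** The target is $W^*=U\Sigma V^\top$, where $U,V$ are independent Haar orthogonal matrices and $\Sigma$ is deterministic with $\|\Sigma\|_\infty\le C\sqrt d$.
- **(A3)** Each position belongs to $S$ independently with probability $p$, and $y=W^*+\nu\xi$ for a Gaussian matrix $\xi$. The objects $W^*$, $S$ and $\xi$ are independent.

The norm, $\Sigma$ and $\gamma$ may vary arbitrarily with $n$. We let $P$ be the projection which sets the entries outside $S$ to zero. Since the loss is strictly convex in $PW$, the *residual matrix* $Z=P(y-\hat W)$ is the same for all solutions of (1). Up to a scalar, it is the dual matrix of the representer theorem.

For $\tau,\lambda>0$ and an independent Gaussian matrix $G$, we put $Y=W^*+\tau G$ and define

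$$\Pi(Y)=\operatorname{argmin}\Big\{\frac12\|W-Y\|_2^2+\lambda\sqrt d\,\|W\|: W\in M_{d,n}\Big\},$$

$$R=\mathbb E|\Pi(Y)-W^*|_N^2,\qquad \kappa=\frac{\mathbb E\langle \Pi(Y),G\rangle}{\tau N}.\tag{4}$$

Gaussian integration by parts gives $0\le\kappa\le1$, and the Cauchy–Schwarz inequality gives $R\ge\kappa^2\tau^2$. When $\kappa<1$ we define $\rho\ge0$ as in (2). Expanding the square shows that

$$\mathbb E|Y-\Pi(Y)|_N^2=(1-\kappa)^2(\tau^2+\rho).\tag{5}$$

We call a sequence of pairs $(\tau,\lambda)$ *calibrated* if it stays in a compact subset of $(0,\infty)^2$ and the two equations in (2) hold up to $o(1)$. The first equation then forces $\kappa\le p-c$ for large $n$. The next lemma is proved in the appendix.

**Lemma 1** *For all large $n$ the equations (2) have a solution, and these solutions may be chosen in a fixed compact subset of $(0,\infty)^2$.*

We can now state the main result.

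**Theorem 2** *Assume (A1)–(A3), let $(\tau,\lambda)$ be calibrated, and let $\mathcal W$ be the set of solutions of (1). The following limits hold in probability.*

(i) *For every bounded Lipschitz function $\varphi$, with $g\sim\mathcal N(0,1)$,*
$$\sup_{\hat W\in\mathcal W}\Big|\frac1{N-|S|}\sum_{\alpha\notin S}\varphi(\hat W_\alpha-W^*_\alpha)-\mathbb E\varphi(\sqrt\rho\,g)\Big|\to0.$$

(ii) *The residual matrix satisfies*
$$\frac1{\sqrt N}\Big\|\sigma(Z)-\frac\gamma\lambda\,\sigma\big(Y-\Pi(Y)\big)\Big\|_2\to0,\qquad \frac{\|Z\|_2^2}{|S|}-\Big(1-\frac\kappa p\Big)^2(\nu^2+\rho)\to0.$$

(iii) *On most entries, every solution is close to a rotation of the denoised matrix. That is, with $O_1,O_2$ ranging over orthogonal matrices,*
$$\sup_{\hat W\in\mathcal W}\ \min_{O_1,O_2}\ \frac1N\sum_\alpha\min\big\{1,|\hat W_\alpha-(O_1\Pi(Y)O_2)_\alpha|\big\}\to0.$$

By part (i), all calibrated sequences give the same $\rho$ up to $o(1)$, so we do not need uniqueness in (2).

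Let us explain the mechanism before turning to the proof. Let $s_\alpha$ be the error at $\alpha$ when this entry is left out of the sample. We shall see that putting it back produces the residual $(1-\kappa/p)(\nu\xi_\alpha-s_\alpha)$, with the same factor at every position. An observation therefore interacts with the rest of the problem through only two numbers, this factor and the variance of $s_\alpha$. The equations (2) say that an entry of the completion problem and an entry of the denoising problem act on these numbers in the same way. We can then exchange one kind of entry for the other, a little at a time.

## 3. Smooth Spectral Penalties

In this section we solve the problem for smooth, strongly convex penalties and for targets that are smooth functions of a Gaussian matrix.

We call $h:\mathbb R\to\mathbb R$ *regular* if it is odd and infinitely differentiable and $h''$ has compact support. For an odd function $h$ and a singular value decomposition $W=\sum_j\sigma_ju_jv_j^\top$, we write

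$$h[W]=\sqrt d\sum_j h(\sigma_j/\sqrt d)\,u_jv_j^\top.$$

Let $h$ be regular, let $G_0$ be a Gaussian matrix, and put $W^\circ=h[G_0]$. Let $\omega$ be an even function such that $\omega'$ is regular and $\omega''\ge\varepsilon>0$, and define

$$\Omega(W)=d\sum_j\omega\big(\sigma_j(W)/\sqrt d\big).\tag{6}$$

Then $\Omega$ is $\varepsilon$-strongly convex and $\nabla\Omega(W)=\omega'[W]$. By Lemma 9 in the appendix, the maps $h[\cdot]$ and $\nabla\Omega$ have first derivatives of norm at most $C$ and second derivatives of norm at most $Cn^{-1/2}$, with respect to the Frobenius norm.

In this section only, $\Pi$ is the proximal map of $\Omega$, we set $Y=W^\circ+\tau G$, and $R,\kappa,\rho$ are defined as before with $W^\circ$ in place of $W^*$. The noise level $\nu$ will be determined by these quantities.

**Theorem 3** *Fix $h$ and $\omega$, and let $\tau$ stay in a compact subset of $(0,\infty)$. Suppose that $\kappa\le p-c$ and $\nu^2:=p\tau^2-(1-p)\rho\ge c$, and put $a=(1-\kappa)/(p-\kappa)$. Let $\tilde W$ minimize*
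$$\frac a2\|P(W-W^\circ-\nu\xi)\|_2^2+\Omega(W),$$
*and let $s_\alpha$ be the value of $\tilde W_\alpha-W^\circ_\alpha$ when $S$ is replaced by $S\setminus\{\alpha\}$. Then:*

(i) *$\mathbb Es_\alpha^2-\rho\to0$, and $N^{-1}\sum_{\alpha\notin S}\varphi(s_\alpha)-(1-p)\mathbb E\varphi(\sqrt\rho\,g)\to0$ in probability for every bounded Lipschitz $\varphi$.*

(ii) *The matrix $\tilde Z=\nabla\Omega(\tilde W)=aP(W^\circ+\nu\xi-\tilde W)$ satisfies*
$$\mathbb E\Big(\tilde Z_\alpha-\mathbf 1_{\alpha\in S}\frac{1-\kappa}p(\nu\xi_\alpha-s_\alpha)\Big)^2\to0.$$

(iii) *$N^{-1/2}\|\sigma(\tilde W)-\sigma(\Pi(Y))\|_2\to0$ in probability.*

(iv) *With high probability $\|\tilde W\|_\infty\le C_h\sqrt{d/\varepsilon}$, where $C_h$ depends only on $h$ and on upper bounds for $a$ and $\nu$.*

The expectations above do not depend on $\alpha$, because the model is invariant under permutations of rows and of columns.

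### 3.1 Removing One Entry

Completion and denoising both minimize a function of the form

$$H(\Delta)=\sum_\beta\Big(\frac{A_\beta}2\Delta_\beta^2-B_\beta\xi_\beta\Delta_\beta\Big)+\Omega(W^\circ+\Delta).\tag{7}$$

We first study it when the weights are smooth functions of Gaussian variables. Let $(A_\beta,B_\beta)=\Gamma(\theta_\beta)$, where $\theta$ is an independent Gaussian matrix and $\Gamma:\mathbb R\to[-\varepsilon/4,C]\times[-C,C]$ is smooth with bounded first and second derivatives. In this subsection we require only $\omega''\ge3\varepsilon/4$, so the Hessian of $H$ is at least $\varepsilon/2$.

Let $H^\alpha$ be obtained from $H$ by setting $A_\alpha=B_\alpha=0$. We let $s$ be the entry at $\alpha$ of its minimizer, and $K$ the inverse of its Hessian at the minimizer. Finally, we put

$$\chi=\mathbb EK_{\alpha\alpha}\in[0,2/\varepsilon],\qquad r=\mathbb Es^2,\qquad q(A,B;\chi,r)=\frac{Ar-\chi B^2}{2(1+A\chi)}.$$

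**Lemma 4** *For arbitrary fixed weights in the above range, each entry of the minimizer of (7) is centered and sub-Gaussian, with a constant independent of $n$ and of the weights. For the random weights $\Gamma(\theta_\beta)$ the following statements hold.*

(a) *$\mathbb E\varphi(s)-\mathbb E\varphi(\sqrt r\,g)\to0$ for every bounded Lipschitz $\varphi$.*

(b) *If the weight at $\alpha$ is given a fixed value $(A,B)$ in the above range, then the minimizer $\Delta$ of $H$ satisfies*
$$\mathbb E\Big(\Delta_\alpha-\frac{s+\chi B\xi_\alpha}{1+A\chi}\Big)^2\to0,\qquad \mathbb E(\min H-\min H^\alpha)=q(A,B;\chi,r)+o(1).$$

(c) *For Lipschitz functions $\varphi$, the variances of $N^{-1}\sum_\beta\varphi(A_\beta,\Delta_\beta)$ and $n^{-1}\sum_j\varphi(\sigma_j(W^\circ+\Delta)/\sqrt d)$ tend to zero.*

*The limits are uniform in $(A,B)$, and in $\Gamma$ and $\Omega$ subject to fixed bounds on the derivatives mentioned above.*

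**Proof** We first work with $H^\alpha$. Its minimizer $\Delta$ and the matrix $W=W^\circ+\Delta$ satisfy
$$A\circ\Delta-B\circ\xi+\nabla\Omega(W)=0,$$
so they are smooth functions of the Gaussian vector $(G_0,\xi,\theta)$. Let dots denote derivatives along a line of unit speed in these variables. Then

$$\dot\Delta=K\big(B\circ\dot\xi+\dot B\circ\xi-\dot A\circ\Delta-\nabla^2\Omega(W)\dot W^\circ\big).\tag{8}$$

When the weights are fixed, (8) shows that $\Delta$ is a $C$-Lipschitz function of $(G_0,\xi)$. It is also odd. Gaussian concentration gives the sub-Gaussian bound, and the same argument applies to any fixed weights.

Keep the weights fixed. Since $\nabla^2\Omega$ is $Cn^{-1/2}$-Lipschitz, each $K_{\alpha\beta}$ is a $Cn^{-1/2}$-Lipschitz function of $(G_0,\xi)$. If $\beta\ne\alpha$, some row or column contains exactly one of these two positions. Changing its sign in both $G_0$ and $\xi$ preserves their distribution and, by orthogonal invariance, changes the sign of $K_{\alpha\beta}$. Thus $K_{\alpha\beta}$ has conditional mean zero. It follows that

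$$L=1+\max_\beta(|\Delta_\beta|+|\xi_\beta|)+\sqrt n\max_{\beta\ne\alpha}|K_{\alpha\beta}|$$

satisfies $\mathbb EL^k\le C_k(\log n)^{k/2}$ for every $k$.

Now let $\theta$ vary too. By (8), $\|\dot\Delta\|_2+\|\dot W\|_2\le CL$. Put $X=KE_\alpha$ and recall that $\dot A_\alpha=0$. We obtain
$$|\dot K_{\alpha\alpha}|=\Big|\sum_{\beta\ne\alpha}\dot A_\beta X_\beta^2+\nabla^3\Omega(W)[X,X,\dot W]\Big|\le\frac{CL}{\sqrt n}.$$
The Gaussian Poincaré inequality gives $\operatorname{Var}K_{\alpha\alpha}\to0$. A second differentiation of the optimality condition yields
$$\ddot s=-\big\langle X,\ 2\dot A\circ\dot\Delta+\ddot A\circ\Delta-\ddot B\circ\xi-2\dot B\circ\dot\xi\big\rangle-\big\langle X,\nabla^2\Omega(W)\ddot W^\circ\big\rangle-\nabla^3\Omega(W)[X,\dot W,\dot W].$$
In the first inner product, the second matrix vanishes at $\alpha$ and the absolute values of its entries sum to at most $CL$. Hence this term is at most $CL^2/\sqrt n$ in absolute value, and so are the other two. Thus $s$ has gradient of norm at most $CL$ and Hessian of operator norm at most $CL^2/\sqrt n$. If $r\ge n^{-1/4}$, part (a) follows from Theorem 10 in the appendix. If $r<n^{-1/4}$, both expectations in (a) are $\varphi(0)+o(1)$.

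For (b), let $\Delta$ now be the minimizer of $H$, and let $F$ be its difference from the minimizer of $H^\alpha$. Strong convexity gives $\|F\|_2\le C(|s|+|\xi_\alpha|)$. Expanding the optimality condition, we get
$$K^{-1}F+(A\Delta_\alpha-B\xi_\alpha)E_\alpha=O(\|F\|_2^2/\sqrt n)$$
in the Frobenius norm. We apply $K$ and read off the entry at $\alpha$:
$$(1+AK_{\alpha\alpha})\Delta_\alpha=s+K_{\alpha\alpha}B\xi_\alpha+O(\|F\|_2^2/\sqrt n).$$
Here $1+AK_{\alpha\alpha}\ge1/2$, and $K_{\alpha\alpha}-\chi$ is bounded and tends to zero in probability. This proves the first claim of (b). Since $s$ and $\xi_\alpha$ are independent, it implies that

$$\tfrac12\mathbb E\Delta_\alpha^2=\frac{r+\chi^2B^2}{2(1+A\chi)^2}+o(1)=\partial_Aq+o(1),\qquad-\mathbb E\xi_\alpha\Delta_\alpha=\frac{-\chi B}{1+A\chi}+o(1)=\partial_Bq+o(1).\tag{9}$$

The left sides are the derivatives of $\mathbb E\min H$ in $A$ and $B$. Integrating along the segment from $(0,0)$ to $(A,B)$ proves the second claim.

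Finally, (8) also holds for $H$, with its own inverse Hessian. The statistics in (c) therefore have gradients of norm at most $CN^{-1/2}(1+\max_\beta(|\Delta_\beta|+|\xi_\beta|))$, and the Poincaré inequality applies. ■

### 3.2 From Denoising to Completion

**Proof of Theorem 3** We start with (iv). If the data $W^\circ+\nu\xi$ change by $X$ and the solution changes by $F$, the optimality conditions give
$$\varepsilon\|F\|_2^2\le a\langle PX,PF\rangle-a\|PF\|_2^2\le\frac a4\|X\|_2^2.$$
For fixed $S$, the matrix $\tilde W$ is thus an odd, $C_h\varepsilon^{-1/2}$-Lipschitz function of $(G_0,\xi)$. Gaussian concentration for $u^\top\tilde Wv$ and a union bound over nets of the two unit spheres prove (iv).

*The path.* For $t\in[0,1]$, let $\mu_t$ be the law under which $(A,B)$ equals

$$(1,\tau),\quad(0,0),\quad(a,a\nu)\qquad\text{with probabilities}\qquad1-t,\quad t(1-p),\quad tp.$$

With independent weights of law $\mu_t$, the function (7) describes denoising at $t=0$ and completion at $t=1$.

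To apply Lemma 4 we smooth this law. Given a small $\zeta>0$, cut $(0,1)$ into five consecutive intervals. The second and fourth have length $\zeta/2$, and the other three have $1-\zeta$ times the above probabilities as their lengths. Map these three intervals to the three points, and join the points on the remaining intervals by a fixed smooth step function which is flat at its ends. Composing with the Gaussian distribution function gives a map $\Gamma$ whose first two derivatives are bounded in terms of $\zeta$. The resulting law is $(1-\zeta)\mu_t+\zeta\mu_*$, where $\mu_*$ does not depend on $t$.

In the rest of the proof, constants do not depend on $\zeta$, while $o(1)$ terms may. The smoothed and unsmoothed weights can be coupled, independently across positions, so that they differ at each position with probability at most $\zeta$. By strong convexity and the sub-Gaussian bound of Lemma 4, the corresponding minimizers satisfy

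$$\mathbb E|\Delta^\zeta-\Delta^0|_N^2\le C\zeta.\tag{10}$$

*The perturbed value.* Fix an even, smooth, compactly supported function $\psi$ and put $T(W)=d\sum_j\psi(\sigma_j(W)/\sqrt d)$. For $u$ in a small fixed ball around the origin of $\mathbb R^3$, replace the smoothed weights by $(A_\beta+u_1,B_\beta+u_2)$ and $\Omega$ by $\Omega+u_3T$. Lemma 4 applies uniformly in $t$ and $u$. Let $x(t,u)$ be the pair $(\chi,r)$ of this model, and define

$$\Phi(t,u)=\frac1N\mathbb E\min H,\qquad\Lambda_t(u,x)=\int q(A+u_1,B+u_2;x)\,d\mu_t(A,B).$$

The law of each weight is affine in $t$. Differentiating the product measure one factor at a time and using Lemma 4(b), we obtain the first identity below. The second follows from (9). For $i=1,2$,

$$\partial_t\Phi=(\partial_t\Lambda_t)(u,x(t,u))+O(\zeta)+o(1),\qquad\partial_{u_i}\Phi=(\partial_{u_i}\Lambda_t)(u,x(t,u))+O(\zeta)+o(1).\tag{11}$$

We claim that $x(t,0)$ stays near $x_0=(\chi_0,\rho)$, where $\chi_0=\kappa/(1-\kappa)$. Note that $\chi_0\le1/\varepsilon$, because $\Pi$ is $(1+\varepsilon)^{-1}$-Lipschitz. We have
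$$\partial_t\Lambda_t(0,x)=p\,q(a,a\nu;x)-q(1,\tau;x),\qquad\partial_rq=\frac A{2(1+A\chi)},\qquad\partial_\chi q=-\frac{B^2+A^2r}{2(1+A\chi)^2}.$$
The definitions of $a$ and $\nu$ say that
$$\frac{pa}{1+a\chi_0}=\frac1{1+\chi_0}=1-\kappa,\qquad\nu^2+\rho=p(\tau^2+\rho).$$
Consequently,

$$\nabla_x\partial_t\Lambda_t(0,x_0)=0.\tag{12}$$

*Stability along the path.* Put $T_0=N^{-1}\mathbb ET(\Pi(Y))$ and
$$\Psi(t,u)=\Phi(t,u)-\Lambda_t(u,x_0)-u_3T_0,\qquad e(t)=\|\nabla_u\Psi(t,0)\|_2.$$
The gradient $\nabla_u\Phi$ equals $N^{-1}\mathbb E(\|\Delta\|_2^2/2,\,-\langle\xi,\Delta\rangle,\,T(W^\circ+\Delta))$. By strong convexity it is bounded and $C$-Lipschitz in $u$, and so is $\nabla_u\Psi$. In the unsmoothed model at $t=0$ and $u=0$, it equals $(R/2,-\tau\kappa,T_0)$. By the formulas in (9), this is also the gradient of $\Lambda_0(u,x_0)+u_3T_0$ at $u=0$. Hence (10) gives $e(0)\le C\sqrt\zeta$.

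Next, $-\partial_{u_2}\Lambda_t$ does not depend on $r$, and its derivative in $\chi$ is
$$\int\frac{B+u_2}{(1+(A+u_1)\chi)^2}\,d\mu_t\ge c$$
if the ball is small enough. Moreover, $\partial_{u_1}\Lambda_t$ increases in $r$ with slope at least $c$ and is Lipschitz in $\chi$. The second identity in (11) therefore implies that

$$\|x(t,u)-x_0\|_2\le C\big(e(t)+\|u\|_2+\zeta\big)+o(1).\tag{13}$$

Combining the first identity in (11) with (12) and (13), we get
$$|\partial_t\Psi(t,u)|\le C\big(e(t)^2+\|u\|_2^2+\zeta\big)+o(1).$$
We integrate this bound at $u$ and at $0$, and expand $\Psi(t,\cdot)$ and $\Psi(0,\cdot)$ to first order. This gives
$$\langle\nabla_u\Psi(t,0),u\rangle\le C\Big(\|u\|_2^2+\zeta+\int_0^te(t')^2\,dt'\Big)+o(1).$$
Taking $u=c\nabla_u\Psi(t,0)$ with $c$ small, we find that $e(t)^2\le C\zeta+C\int_0^te(t')^2dt'+o(1)$. Gronwall's inequality yields $e(1)\le C\sqrt\zeta+o(1)$. In view of (13), at $t=1$ and $u=0$ we have

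$$|\chi-\chi_0|+|r-\rho|+\big|N^{-1}\mathbb ET(W^\circ+\Delta^\zeta)-T_0\big|\le C\sqrt\zeta+o(1).\tag{14}$$

*Removing the smoothing.* At $t=1$ we have $\Delta^0=\tilde W-W^\circ$. Consider the event that the weight at $\alpha$ vanishes in both coupled models. It has probability at least $c$, it is independent of $(s,s_\alpha)$, and on it $\Delta_\alpha^\zeta=s$ and $\Delta^0_\alpha=s_\alpha$. By (10) and permutation symmetry, $\mathbb E(s-s_\alpha)^2\le C\zeta$.

We now let $n\to\infty$ and then $\zeta\to0$. Part (i) follows from (10), (14) and Lemma 4(a),(c), where (c) is applied to $(1-A/a)\varphi(\Delta)$. Part (ii) follows from Lemma 4(b), since
$$a\Big(\nu\xi_\alpha-\frac{s_\alpha+\chi_0a\nu\xi_\alpha}{1+a\chi_0}\Big)=\frac{1-\kappa}p(\nu\xi_\alpha-s_\alpha).$$
Finally, (10), (14), Lemma 4(c) and Gaussian concentration for $\Pi(Y)$ show that $N^{-1}(T(\tilde W)-T(\Pi(Y)))\to0$ in probability for every $\psi$. With high probability, the singular values of both matrices, divided by $\sqrt d$, lie in a fixed bounded interval. The quadratic Wasserstein distance between their empirical laws therefore tends to zero in probability, which is (iii). ■

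## 4. Completion with Orthogonally Invariant Norms

We now prove Theorem 2 and return to the notation of Section 2. It suffices to show that every subsequence has a further subsequence along which the conclusions hold. We may therefore assume that $d/n$, $\gamma$, $\tau$, $\lambda$ and the empirical law of $\sigma(W^*)/\sqrt d$ converge.

### 4.1 The Dual Solution

Lipschitz statistics of $\sigma(Y)/\sqrt d$ concentrate, and $\|Y\|_\infty\le C\sqrt d$ outside an event of exponentially small probability. Along a further subsequence, the empirical law of $\sigma(Y)/\sqrt d$ thus converges to a deterministic law with compact support. Let $Q$ be its left continuous quantile function and put $z_j=Q(1-(j-1)/n)$. Then

$$\frac1n\,\mathbb E\big\|\sigma(Y)/\sqrt d-z\big\|_2^2\to0.\tag{15}$$

Let $x$ be the image of $z$ under the proximal map of $\lambda f$. Then $z-x$ is the projection of $z$ onto the ball $\{f_D\le\lambda\}$, and

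$$f_D(z-x)\le\lambda,\qquad\langle z-x,x\rangle=\lambda f(x).\tag{16}$$

Both $x$ and $z-x$ are nonnegative and nonincreasing. Indeed, each is the unique solution of a problem whose objective does not increase when we take absolute values and sort.

It follows that there is an odd, nondecreasing, 1-Lipschitz function $k_n$, constant on $[z_1,\infty)$, such that $k_n(z_j)=z_j-x_j$. Along a further subsequence, $k_n$ converges uniformly to a function $k$ with the same properties. Since proximal maps are nonexpansive, (15) gives

$$\mathbb E\big|\Pi(Y)-(\mathrm{id}-k)[Y]\big|_N^2\to0.\tag{17}$$

The norm thus acts through a single scalar function, which we can smooth.

Fix a small $\delta>0$. We write $o_\delta(1)$ for a deterministic quantity, independent of $n$, which tends to zero with $\delta$. We may take $\Sigma$ diagonal with ordered nonnegative entries. Let $G_0=U\Sigma_0V^\top$, where $U,V$ are those of (A2) and $\Sigma_0$ carries the singular values of an independent Gaussian matrix. Then $G_0$ is a Gaussian matrix. Its limiting singular value law, given by the Marchenko–Pastur theorem, has no atoms. Hence a bounded monotone map transports this law to the limiting law for $W^*$. Approximating that map in mean square, we find a regular $h$ such that, for $W^\circ=h[G_0]$, the quantity $|W^\circ-W^*|_N$ converges in $L^2$ to a number less than $\delta$.

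For $0<\varepsilon\le\delta$, let $k_\varepsilon$ be the convolution of $k$ with an even smooth probability density supported in $[-\varepsilon,\varepsilon]$, and define
$$\tilde k=(1-2\varepsilon)k_\varepsilon+\varepsilon\,\mathrm{id},\qquad\eta=\mathrm{id}-\tilde k,\qquad\omega'=\eta^{-1}-\mathrm{id}.$$
We have $\varepsilon\le\eta'\le1-\varepsilon$. So $\omega'$ is regular, $\omega''\ge\varepsilon$, and the proximal map of the penalty (6) is $\eta[\cdot]$.

Let $\tilde\kappa,\tilde\rho,\tilde\nu,\tilde a$ be the parameters that Theorem 3 associates with $h$, $\omega$ and our $\tau$. By (17), $\eta[W^\circ+\tau G]$ is within $C\delta$ of $\Pi(Y)$ in root mean square for large $n$. Calibration then gives

$$|\tilde\kappa-\kappa|+|\tilde\rho-\rho|+|\tilde\nu-\nu|+|\tilde a-a|\le o_\delta(1),\qquad\text{where }a=\lambda/\gamma.\tag{18}$$

Thus Theorem 3 applies for small $\delta$, and its constant $C_h$ does not depend on $\varepsilon$. We choose $\varepsilon\le\delta$ so small that $2C_h\sqrt\varepsilon+2\varepsilon z_1\le\delta$, and we take $\tilde W$, $\tilde Z$ and $s_\alpha$ from that theorem.

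Let $M=\tilde W+\tilde Z$, so that $\tilde W=\eta[M]$ and $\tilde Z=\tilde k[M]$. We define $W'$ and $Z'$ to be the matrices with the singular vectors of $M$ and with singular values $\sqrt d\,x$ and $\sqrt d\,(z-x)$, respectively.

**Lemma 5** *With high probability,*
$$|\tilde W-W'|_N+|\tilde Z-Z'|_N+|aZ-\tilde Z|_N\le o_\delta(1).$$

**Proof** All the estimates below hold with high probability. Put $m=\sigma(M)/\sqrt d$. Theorem 3(iii), the Lipschitz continuity of $\eta^{-1}$, Mirsky's inequality and (15) give

$$\|m-z\|_2\le2\delta\sqrt n.\tag{19}$$

Since $\eta$ and $\tilde k$ are 1-Lipschitz, this bounds the first two terms.

We next show that $\tilde Z$ is nearly feasible for the dual problem. We have $\eta(m_1)\ge m_1/2-z_1$, so Theorem 3(iv) and the choice of $\varepsilon$ imply $\varepsilon m_1\le\delta$. Therefore $\tilde k(m_j)\le k(m_j)+2\delta$ for all $j$. If $l\ge\delta n$, then (19) gives
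$$\frac1l\sum_{j\le l}\big(k(m_j)-k(z_j)\big)\le2\sqrt\delta.$$
If $l<\delta n$, the same average is at most $Q(1)-Q(1-\delta)=o_\delta(1)$, because $k$ attains its maximum at $z_1=Q(1)$. Ky Fan's theorem, (3) and (16) now yield

$$\|\tilde Z\|_D\le(\lambda+o_\delta(1))\sqrt d.\tag{20}$$

Let $\hat W$ solve (1) and put $\hat Z=aZ$. The optimality conditions are $\|\hat Z\|_D\le\lambda\sqrt d$ and $\langle\hat Z,\hat W\rangle=\lambda\sqrt d\,\|\hat W\|$. Comparison with $W=0$ in (1) shows that $\sqrt d\,\|\hat W\|\le CN$. Hence (20) implies
$$\langle\hat Z-\tilde Z,\hat W\rangle\ge-o_\delta(1)N.$$
By (16) we have $\langle Z',W'\rangle=\lambda\sqrt d\,\|W'\|\ge\langle\hat Z,W'\rangle$, and so
$$\langle\hat Z-\tilde Z,W'\rangle\le\langle Z'-\tilde Z,W'\rangle\le o_\delta(1)N.$$
The matrix $\hat Z-\tilde Z$ is supported on $S$. Subtracting the two inequalities gives
$$\langle\hat Z-\tilde Z,P(\hat W-W')\rangle\ge-o_\delta(1)N.$$
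On the other hand, $\hat Z=aP(W^*+\nu\xi-\hat W)$ and $\tilde Z=\tilde aP(W^\circ+\tilde\nu\xi-\tilde W)$. Using (18), we obtain
$$|\hat Z-\tilde Z+aP(\hat W-W')|_N\le o_\delta(1).$$
The last two displays imply $|\hat Z-\tilde Z|_N\le o_\delta(1)$. ■

### 4.2 The Unobserved Entries

Lemma 5 controls $\hat W$ only on $S$. Off $S$, the objective may have no curvature at all. The next lemma transfers information from residuals to predictions.

**Lemma 6** *Fix $\alpha$, and let $w$ be the error at $\alpha$ of any solution of (1) for the sample $S\setminus\{\alpha\}$. Let $Z_\alpha(v)$ be the residual at $\alpha$ for the sample $S\cup\{\alpha\}$ when $y_\alpha=W^*_\alpha+v$. Then $Z_\alpha(v)\le0$ if $v\le w$, and $Z_\alpha(v)\ge0$ if $v\ge w$.*

**Proof** Let $F(t)$ be the minimum of the objective for $S\setminus\{\alpha\}$ subject to $W_\alpha=W^*_\alpha+t$. This function is convex and is minimized at $w$. When $\alpha$ is observed, the error $\hat t$ at $\alpha$ minimizes $F(t)+(t-v)^2/2$, so $Z_\alpha(v)=v-\hat t\in\partial F(\hat t)$. If this number is positive, then $w\le\hat t<v$. If it is negative, then $v<\hat t\le w$. ■

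**Proof of Theorem 2** By Lemma 5, $aZ$ is within $o_\delta(1)$ of $Z'$ in the norm $|\cdot|_N$. By (15), the singular values of $Z'$ are asymptotically those of $Y-\Pi(Y)$. Letting $\delta\to0$ proves the first limit in (ii). The second follows from the first, together with (5), (15) and (2).

We turn to (i). Lemma 5, Theorem 3(ii) and (18) show that, with high probability,

$$\frac1N\sum_{\alpha\in S}\big(Z_\alpha-b(\nu\xi_\alpha-s_\alpha)\big)^2\le o_\delta(1),\qquad\text{where }b=1-\kappa/p\ge c.\tag{21}$$

Fix $t,L>0$. Let $\mathcal E_\alpha$ be the event that $|s_\alpha|\le L$ and some solution for the sample $S\setminus\{\alpha\}$ has an error $w$ at $\alpha$ with $|w-s_\alpha|>t$. This event and $s_\alpha$ are determined by variables independent of $\xi_\alpha$ and of whether $\alpha\in S$.

Suppose that $w>s_\alpha+t$. For every $v\in[s_\alpha+t/2,s_\alpha+t]$, Lemma 6 gives $Z_\alpha(v)\le0$, whereas $b(v-s_\alpha)\ge bt/2$. The case $w<s_\alpha-t$ is symmetric. The Gaussian density is bounded below on bounded sets. Therefore
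$$\mathbb P\big(\alpha\in S,\ |Z_\alpha-b(\nu\xi_\alpha-s_\alpha)|\ge bt/2\big)\ge c(t,L)\,\mathbb P(\mathcal E_\alpha),$$
where $c(t,L)>0$ depends neither on $n$ nor on $\delta$. By (21), the average of the left side over $\alpha$ is at most $o_\delta(1)/t^2+o(1)$.

Theorem 3(i) and (18) give $\mathbb P(|s_\alpha|>L)\le C/L^2$ for large $n$, with $C$ independent of $\delta$. When $\alpha\notin S$, the solutions for $S\setminus\{\alpha\}$ are exactly the elements of $\mathcal W$. We conclude that

$$\limsup_{n\to\infty}\ \mathbb E\sup_{\hat W\in\mathcal W}\frac1N\sum_{\alpha\notin S}\min\{1,|\hat W_\alpha-W_\alpha^*-s_\alpha|\}\le t+\frac C{L^2}+\frac{o_\delta(1)}{t^2c(t,L)}.\tag{22}$$

The right side can be made arbitrarily small by choosing first $t$ and $L$, and then $\delta$. Theorem 3(i) and (18) now prove (i).

For $\alpha\notin S$ we have $s_\alpha=\tilde W_\alpha-W^\circ_\alpha$, so (22) compares $\hat W$ with $\tilde W$ off $S$. On $S$, Lemma 5 and (18) give $|P(\hat W-\tilde W)|_N\le o_\delta(1)$. Finally, $\tilde W$ is close to $W'$ by Lemma 5, and $W'$ is close to a rotation of $\Pi(Y)$ by (15). This proves (iii). ■

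### 4.3 Stable Completion and Overfitting

Theorem 2 reduces questions about (1) to questions about the equations (2). We give two examples. The first involves the number

$$p_*=\inf_{\theta\ge0}\frac1N\,\mathbb E\operatorname{dist}^2\big(G,\ \theta\,\partial\|W^*\|\big),$$

where $\partial\|W^*\|$ is the subdifferential of the norm at $W^*$ and the distance is in the Frobenius norm. For the trace norm and proportional rank, its limit is the known threshold, in measurements per entry, for recovery from Gaussian measurements (Donoho et al., 2013; Amelunxen et al., 2014).

**Corollary 7**

(i) *For any OI-norm, suppose that $\|W^*\|_1\ge cn\sqrt d$ and $p_*\le p-c$. Then there are values of $\gamma$ satisfying (A1), and a calibrated sequence, for which*
$$\rho\le\frac{p_*}{p-p_*}\,\nu^2.$$

(ii) *For the trace norm, suppose that $W^*$ has rank at least $c_0n$ and that its nonzero singular values are at least $c_0\sqrt d$. Then, for every choice of $\gamma$ satisfying (A1) and every calibrated sequence,*
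$$\sqrt{\frac{p\rho}{\nu^2+\rho}}\ge\sqrt{p_*}-C\sqrt{\nu^2+\rho}-o(1),$$
*where $C$ depends only on $p$ and $c_0$.*

Under the assumptions of (ii) the threshold is therefore sharp. If $p$ is below the limit of $p_*$, the limiting error variance stays bounded away from zero as $\nu\to0$, however $\gamma$ is chosen. If $p$ is above it, the best limiting variance is asymptotic to $\nu^2p_*/(p-p_*)$ as $\nu\to0$.

**Proof** Put $\Delta=\Pi(Y)-W^*$ and $X=Y-\Pi(Y)=\tau G-\Delta$. The matrix $X$ is a subgradient of $\lambda\sqrt d\,\|\cdot\|$ at $\Pi(Y)$.

For (i), note that $\mathbb E\|\Pi(Y)\|$ decreases continuously and strictly from $\mathbb E\|Y\|>\|W^*\|$ to zero as $\lambda$ increases. So there is a unique $\lambda(\tau)$, continuous in $\tau$, with $\mathbb E\|\Pi(Y)\|=\|W^*\|$. For this choice $\mathbb E\langle X,\Delta\rangle\ge0$, that is, $R\le\tau^2\kappa$.

Every random element $X'$ of $\theta\,\partial\|W^*\|$ satisfies $\mathbb E\langle X',\Delta\rangle\le0$. The Cauchy–Schwarz inequality, applied to $\langle G-X',\Delta\rangle$, then gives $\tau\kappa\le\sqrt{Rp_*}$. It follows that $\kappa\le p_*$ and $\rho\le p_*(\tau^2+\rho)$. Consequently,
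$$(p-p_*)(\tau^2+\rho)\le p\tau^2-(1-p)\rho\le p\tau^2.$$
The middle term equals $\nu^2$ for some $\tau\in[\nu,\nu/\sqrt{p-p_*}]$, and the stated bound on $\rho$ holds there. We define $\gamma$ by the first equation in (2).

It remains to bound $\lambda$. It is bounded above because $\lambda\sqrt d\,\|\Pi(Y)\|\le\|Y\|_2^2/2$ and $\|W^*\|\ge cn\sqrt d$. It is bounded below by (5), because $\|X\|_2^2\le2\lambda\sqrt d\,\|Y\|$.

For (ii), put $v^2=\tau^2+\rho=(\nu^2+\rho)/p+o(1)$. Since $p_*\le1$, we may assume that $v$ is smaller than a suitable constant. With $t=\tau/((1-\kappa)v^2)$, identity (5) gives

$$\mathbb E|G-tX|_N^2=\frac\rho{v^2},\qquad t\le\frac1{(1-p)\tau}.\tag{23}$$

Let $l$ be the rank of $W^*$. We work on the event $\|G\|_\infty\le3\sqrt d$, whose complement contributes $o(1)$. There $\sigma_l(Y)\ge c_0\sqrt d/2$. The singular values of $X$ are $\min\{\sigma_j(Y),\lambda\sqrt d\}$, and $\mathbb E|X|_N^2\le v^2$. Hence $\lambda\le Cv<c_0/2$. Thus $X\in\lambda\sqrt d\,\partial\|Y_l\|_1$, where $Y_l$ is the best approximation of $Y$ of rank $l$.

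We have $\|Y_l-W^*\|_2\le6\tau\sqrt N$, and the nonzero singular values of both matrices are at least $c_0\sqrt d/2$. Their polar factors, and the projections onto their row and column spaces, therefore differ by at most $C\tau\sqrt n$ in the Frobenius norm. Indeed, these are blocks of $Cd^{-1/2}$-Lipschitz functions of the symmetric dilations, and a scalar function keeps its Lipschitz constant on symmetric matrices in that norm.

A subgradient of the trace norm is the polar factor plus a contraction between the orthogonal complements of these spaces. So $X$ is within $C\lambda\tau\sqrt N$ of $\lambda\sqrt d\,\partial\|W^*\|_1$. By (23), $\sqrt{p_*}\le\sqrt\rho/v+C\lambda+o(1)$, which proves (ii). ■

The second example measures how much pure noise a spectral penalty can spread to the unobserved entries.

**Corollary 8** *Let $d=n$ and $W^*=0$. Let $\rho_{\max}(p)$ be the supremum of $\limsup_n\rho$ over all sequences of OI-norms and all choices of $\gamma$ satisfying (A1). Let $\rho_{\rm tr}(p)=\lim_{\gamma\to0}\lim_n\rho$ for the trace norm. Then, as $p\to0$,*
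$$\rho_{\max}(p)\sim\rho_{\rm tr}(p)\sim\frac27\Big(\frac{15\pi p}{16}\Big)^{2/5}\nu^2.$$

**Proof** All integrals are with respect to the quarter circle law $\pi^{-1}\sqrt{4-x^2}\,dx$ on $[0,2]$. By (17), along subsequences we have $\kappa\to\int x\eta$ and $R/\tau^2\to\int\eta^2$, for a nondecreasing 1-Lipschitz function $\eta$ with $\eta(0)=0$ and $\int x\eta<p$. The second equation in (2) becomes

$$\rho=\frac{\nu^2J}{p-(1-p)J},\qquad J=\frac{\int\eta^2-(\int x\eta)^2}{(1-\int x\eta)^2}.\tag{24}$$

For $\eta_\theta(x)=(x-\theta)_+$ and $\theta=2-t$, integration gives, as $t\to0$,

$$\int x\eta_\theta\sim2\int\eta_\theta\sim\frac{16}{15\pi}t^{5/2},\qquad\int\eta_\theta^2\sim\frac{32}{105\pi}t^{7/2}.\tag{25}$$

For the trace norm, $\eta=\eta_\theta$ with $\theta=\lambda/\tau$. Define $\theta_p$ by $\int x\eta_{\theta_p}=p$. For $\theta\ge\theta_p$ the denominator $p-(1-p)J$ is positive, because $\int\eta_\theta^2<\int x\eta_\theta$ unless both vanish. Each $\theta>\theta_p$ thus gives a calibrated sequence with $\tau^2=\nu^2/(p-(1-p)J)$ and $\gamma=\theta\tau(p-\kappa)/(1-\kappa)$. This $\gamma$ is positive and continuous in $\theta$. It tends to zero as $\theta\downarrow\theta_p$ and to infinity as $\theta\to\infty$. Therefore $\rho_{\rm tr}(p)$ is the value of (24) at $\theta_p$, and (25) gives its asymptotics.

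For a general $\eta$, fix a small $u>0$ and put $\bar\eta=(\eta-\eta(2-u))_+$. Then $\eta(2-u)\le C_up$ and $\int\bar\eta\le p/(2-u)$. Choose $\theta$ with $\int\eta_\theta=\int\bar\eta$. The difference $\bar\eta-\eta_\theta$ has integral zero and changes sign at most once, from positive to negative. The sum $\bar\eta+\eta_\theta$ is nondecreasing. Hence $\int\bar\eta^2\le\int\eta_\theta^2$. Since $\eta\le\bar\eta+C_up$, we deduce from (25) that
$$\int\eta^2\le(1+O(u)+o(1))\,\frac{2p}7\Big(\frac{15\pi p}{16}\Big)^{2/5}\qquad\text{as }p\to0,$$
uniformly in $\eta$. We insert this into (24) and let $u\to0$. ■

### 4.4 Related Work

The duality and peak set results of Argyriou et al. (2010) underlie Section 4.1. The random singular vectors in (A2) are those of Candès and Recht (2009). For noisy completion with the trace norm, Koltchinskii et al. (2011) and Negahban and Wainwright (2012) give rates up to constants and logarithms, and Chen et al. (2019) give limit laws for debiased estimators when the rank is small. Hariri (2026) and Yan et al. (2026) obtain the optimal order of the sample size for exact completion. These results cover sparser sampling than ours, but they do not identify the error or the threshold when the rank is proportional to the dimension.

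Exact errors for Gaussian measurements were found by Bayati and Montanari (2012) and Thrampoulidis et al. (2018). The equations (2) have the form of the fixed point equations of orthogonal and vector approximate message passing for a Haar random projection (Ma and Ping, 2017; Rangan et al., 2019; Fletcher et al., 2018). The contribution of Theorem 2 is to prove that they govern the sampling of entries, for every OI-norm. The universality theorems we know concern measurements with independent entries (Oymak and Tropp, 2018), measurements whose projections are asymptotically Gaussian (Xu et al., 2025), or separable penalties with delocalized measurements (Dudeja et al., 2024). The Gaussian counterparts of Corollary 7 are due to Donoho et al. (2011) and Oymak et al. (2013).

Zhou et al. (2023) prove consistency of trace norm interpolation for Gaussian measurements when the aspect ratio diverges. The exponent $2/5$ in Corollary 8 was predicted for quadratic networks by Defilippis et al. (2025), through a heuristic extension of state evolution.

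Several ingredients of our proof have precedents. Leave-one-out expansions of convex estimators were developed by El Karoui (2018), and the path in Section 3.2 is in the spirit of Guerra and Toninelli (2002) and Barbier and Macris (2019). Celentano (2021) showed that symmetric penalties on vectors behave like separable ones. Lemma 6 is a one-sided form of the leaving-out-one lemma of Craven and Wahba (1979).

## 5. Conclusion and Future Work

Under (A1)–(A3), completion with any OI-norm is described by a denoising problem and two scalar equations. This gives the spectrum of the dual matrix in the representer theorem and the law of the prediction errors, so penalties can be compared through the single number $\rho$.

Theorem 2 leaves open whether a vanishing fraction of the unobserved entries can carry large errors, which is why it does not give the untruncated squared test error. It also keeps $\gamma$ away from zero while $n\to\infty$, because Lemma 5 uses the curvature of the loss. Exact interpolation, losses other than the square loss, and sampling probabilities that decrease with $n$ require further ideas.

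## Appendix A.

Here we prove Lemma 1 and record two results used in Section 3.

**Proof of Lemma 1** Put $w=\sqrt d\,\mathbb E\|\Pi(Y)\|/N$ and $w^*=\sqrt d\,\|W^*\|/N\le C$. We have

$$\tau^2\kappa-R\ge\lambda(w-w^*),\qquad\lambda w\le C(1+\tau^2),\qquad\tau\kappa\le3w+o(1)(1+\tau).\tag{26}$$

The first inequality is the subgradient inequality for $Y-\Pi(Y)$. The second follows by comparison with $W=0$. For the third, split $G$ into a matrix of spectral norm at most $3\sqrt d$ and a remainder whose norm $|\cdot|_N$ tends to zero in $L^2$. Then use (3) and $\|\Pi(Y)\|_2\le\|Y\|_2$.

Let $F_1=\lambda(p-\kappa)-\gamma(1-\kappa)$. Where $F_1=0$ we have $\kappa<p$ and $\lambda\ge\gamma$. There the function $F_2=p\tau^2-(1-p)\rho$ is continuous and, by (26), satisfies
$$p\tau^2\ge F_2\ge\tau^2\frac{p-\kappa}{1-\kappa}+\frac{(1-p)\lambda(w-w^*)}{(1-\kappa)^2}.$$
If $\kappa\le p/2$, then $\lambda\le2\gamma/p$ and $F_2\ge p\tau^2/2-C$. If $\kappa>p/2$ and both $\tau$ and $n$ are large, then (26) gives $w-w^*\ge c\tau$, so $F_2\ge c\tau$. Hence, on the zero set of $F_1$, we have $F_2<\nu^2$ at $\tau=\nu$ and $F_2>\nu^2$ at some $\tau=\tau_1$ independent of $n$.

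For $\tau\in[\nu,\tau_1]$ we have $F_1<0$ at $\lambda=\gamma$. By (26), we also have $F_1>0$ at a sufficiently large constant $\lambda=\lambda_1$. The zero set of $F_1$ separates these two sides of the rectangle $[\nu,\tau_1]\times[\gamma,\lambda_1]$, so it contains a connected set joining the other two sides. On that set $F_2$ takes the value $\nu^2$. ■

**Lemma 9** *If $h$ is regular, then $W\mapsto h[W]$ is smooth. For $j\ge1$, its $j$-th derivative has norm at most $C_jd^{(1-j)/2}$ as a multilinear map for the Frobenius norm.*

**Proof** Since $h$ is odd, $h[W]$ is the upper right block of $\sqrt d\,h(X/\sqrt d)$, where $X=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}$. The function $h'$ is a constant $b$ plus a smooth compactly supported function. Hence
$$h(x)=bx+\int\frac{e^{itx}-1}{it}\,m(t)\,dt$$
for a Schwartz function $m$. By Duhamel's formula, the $j$-th derivative of $X\mapsto e^{itX}$ on symmetric matrices has norm at most $|t|^j$. The claim follows by differentiating under the integral. ■

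The last result is the Gaussian case of Theorem 2.2 of Chatterjee (2009).

**Theorem 10** *Let $F$ be a twice continuously differentiable function of a standard Gaussian vector, with finite fourth moment and variance $r>0$. Then the total variation distance between the law of $F$ and $\mathcal N(\mathbb EF,r)$ is at most*
$$\frac{2\sqrt5}r\big(\mathbb E\|\nabla F\|_2^4\big)^{1/4}\big(\mathbb E\|\nabla^2F\|_\infty^4\big)^{1/4}.$$
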